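\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}

\def\C{{\mathbb{C}}}
\def\P{{\mathbb{P}}}
\def\E{{\mathbb{E}}}
\def\eps{\varepsilon}
\def\cA{{\mathcal A}}
\def\cG{{\mathcal G}}
\def\cN{{\mathcal N}}
\def\cR{{\mathcal R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{{\left\|{#1}\right\|}}
\newcommand{\scal}[1]{{\left\langle{#1}\right\rangle}}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Uncertainty principles with erased coefficients]{On uncertainty principles for two incoherent bases with randomly erased coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

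\begin{abstract}
We show that the uncertainty principle of Ghobber and Jaming for two orthonormal bases of $\C^d$ with coherence $M$ survives the random erasure of fixed proportions $\alpha$ and $\beta$ of the coefficients, provided that $\alpha+\beta<1$ and that $1/M$ exceeds a suitable power of $\log d$. With high probability, the inequality holds simultaneously for all sets $S,\Sigma$ of further omitted coefficients such that $M^2(|S|+L)(|\Sigma|+L)$ stays a fixed amount below $(1-\alpha)(1-\beta)$, where $L$ is a power of $\log d$. The threshold and the constant are asymptotically optimal. For a fixed pair of sets that stays below the Ghobber--Jaming threshold and is not too unbalanced, we also find the best possible exponent for the probability of failure.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about uncertainty principles for vectors of $\C^d$, and about the number of coefficients that they really require. Such a principle bounds the norm of a vector by its coefficients in two bases, after a small set of coefficients has been left out in each basis. We show that, for sufficiently incoherent bases, almost half of all the coefficients may in addition be discarded at random, and we compute the effect on the constant. We first state the results and then place them in the literature.

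\subsection{Main results}
Throughout, $d\geq3$, and $\Phi=\{\Phi_j\}$, $\Psi=\{\Psi_j\}$ are orthonormal bases of $\C^d$ indexed by $\{0,\ldots,d-1\}$. Their \emph{coherence} is $M=\max_{j,k}|\scal{\Phi_j,\Psi_k}|$. For a set $E$ of indices we write $\norm{a}_{\ell^2(\Phi,E)}^2=\sum_{j\in E}|\scal{a,\Phi_j}|^2$.

\begin{definition}
For $S,\Sigma\subset\{0,\ldots,d-1\}$, let $C(S,\Sigma)\in(0,+\infty]$ be the best constant in
$$
\norm{a}_2\leq C(S,\Sigma)\bigl(\norm{a}_{\ell^2(\Phi,S^c)}+\norm{a}_{\ell^2(\Psi,\Sigma^c)}\bigr),\qquad a\in\C^d.
$$
When it is finite, $(S,\Sigma)$ is called a \emph{strong annihilating pair}.
\end{definition}

The main theorem of Ghobber and Jaming \cite{GJ} is the estimate
\begin{equation}\label{eq:GJ}
C(S,\Sigma)\leq 1+\frac1{1-M(|S||\Sigma|)^{1/2}}\qquad\text{if }M^2|S||\Sigma|<1.
\end{equation}
For two sets of the same size, it allows one to omit fewer than $2\sqrt d$ of the $2d$ coefficients. The Dirac comb shows that the condition cannot be relaxed for all pairs of sets. We improve \eqref{eq:GJ} by showing that a large part of the remaining coefficients is not needed.

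Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $R$ and $\Omega$ be random sets that contain each index with probability $\alpha$ and $\beta$ respectively, all $2d$ choices being independent. These are the \emph{erased} coefficients in the bases $\Phi$ and $\Psi$. Put
$$
\omega=(1-\alpha)(1-\beta),\qquad \sigma=\sqrt{\alpha\beta\omega},
$$
so that $\alpha\beta<\sigma<\omega$, and define, for $u\geq0$,
\begin{equation}\label{eq:Delta}
\Delta(u)=(\omega-v)\Bigl(1-\frac{\alpha\beta}{v}\Bigr)=\omega+\alpha\beta-v-\frac{\sigma^2}{v},
\qquad v=\max(u,\sigma).
\end{equation}
The function $\Delta$ is non-increasing, $1$-Lipschitz and less than $1$. It is positive exactly when $u<\omega$.

\begin{thmA}
Let $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $0<\eps<1$. There is $\kappa=\kappa(\alpha,\beta,\eps)$ with the following property. Let $\Phi,\Psi$ be orthonormal bases of $\C^d$ with coherence $M$, and let $L\geq(\log d)^\kappa$. With probability at least $1-2\exp(-2^{-14}\eps^4L)$, simultaneously for all $S,\Sigma$ for which
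$$
u:=M^2\bigl(|S\setminus R|+L\bigr)\bigl(|\Sigma\setminus\Omega|+L\bigr)
$$
satisfies $\Delta(u)>\eps$, and for all $a\in\C^d$,
$$
\norm{a}_2\leq\frac1{\sqrt{\Delta(u)-\eps}}
\Bigl(\norm{a}_{\ell^2(\Phi,S^c\setminus R)}+\norm{a}_{\ell^2(\Psi,\Sigma^c\setminus\Omega)}\Bigr).
$$
\end{thmA}

The sets $S,\Sigma$ may be chosen after $R,\Omega$ have been drawn. The function $\Delta$ is asymptotically optimal at every $u\in[0,\omega]$, and so is the threshold $\omega$ (Proposition \ref{prop:opt}). One cannot allow $\alpha+\beta>1$, since typically fewer than $d$ coefficients then remain. The theorem has content only when $M<(\log d)^{-\kappa}$, and some logarithmic restriction on $M$ is necessary (Remark \ref{rem:log}).

To compare with \eqref{eq:GJ}, let $d\to\infty$ and take deterministic sets with $M^2|S||\Sigma|\to\tau^2<1$, whose sizes grow faster than every power of $\log d$. With $L=(\log d)^\kappa$ we have $u\to\omega\tau^2<\omega$ in probability. \emph{The erasures therefore cost nothing in the condition $M^2|S||\Sigma|<1$.} If $\alpha=\beta=1/4$, then $\Delta(\omega\tau^2)\geq(1-\tau)/4$, so that
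$$
\Delta(\omega\tau^2)^{-1/2}\leq\frac2{\sqrt{1-\tau}}\leq1+\frac1{1-\tau}.
$$
Thus, in the limit, the inequality of \cite{GJ} holds with its original constant after a random quarter of its terms has been deleted.

For a fixed pair we can say how unlikely a failure is. Set
$$
I(S,\Sigma)=\min\Bigl\{p\log\frac1\alpha+q\log\frac1\beta\,:\ p,q\in[0,\infty),\ M^2(|S|+p)(|\Sigma|+q)\geq1\Bigr\}.
$$
This is the cost of erasing just enough prescribed coefficients to violate the condition in \eqref{eq:GJ}.

\begin{thmB}
Let $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $0<\delta<1$. There are $\kappa$ and $C_0$, depending only on $\alpha,\beta,\delta$, with the following property. Assume that $M\leq(\log d)^{-\kappa}$, and let $S,\Sigma$ be fixed sets with $M^2|S||\Sigma|\leq1-\delta$ and $|S|,|\Sigma|\leq M^{-2}(\log d)^{-\kappa}$. Then
$$
\P\bigl[C(S\cup R,\Sigma\cup\Omega)>C_0\bigr]\leq e^{-(1-\delta)I(S,\Sigma)}.
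$$
\end{thmB}

The factor $1-\delta$ in the exponent cannot be replaced by any constant larger than $1$ (Proposition \ref{prop:opt}).

\subsection{Comparison with existing results}
The qualitative form of \eqref{eq:GJ} goes back to Donoho--Stark \cite{DS} for the Fourier basis and to Elad--Bruckstein \cite{EB} in general. The angle inequality of Landau--Pollak \cite{LP} lowers the constant to $(1-M^2|S||\Sigma|)^{-1/2}$. This classical bound, recalled in Lemma \ref{lem:angle}, is the formula of Theorem A with $\alpha=\beta=\eps=L=0$. Later deterministic work refines the coherence \cite{RT}, treats more general dictionaries \cite{KDB}, or assumes a restriction estimate \cite{IJM}. For the Fourier basis in prime dimension, Tao \cite{Tao} reaches $|S|+|\Sigma|\leq d$, without an estimate of the constant.

Next, suppose that one set is random. For the Fourier basis, Cand\`es--Romberg \cite{CR} pair it with a fixed set, up to a total size $cd/\sqrt{\log d}$. When $M=d^{-1/2}$, the restricted isometry property of Rudelson--Vershynin \cite{RV}, sharpened by Haviv--Regev \cite{HR}, pairs a random set of proportional size with all sets of size $d/(\log d)^{C}$ in the other basis.

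When both sets are random, the method of Bourgain--Tzafriri \cite{BT,Tr2} applies to sufficiently small densities. It only needs $M\leq(\log d)^{-1-\gamma}$ with $\gamma>0$, which is less than we assume. For $M=d^{-1/2}$ and densities at most $c(\gamma)$, Tropp \cite{Tr1} bounds the probability of failure by $\exp(-d^{1/2-\gamma})$. Farrell \cite{Fa} and Kunisky \cite{Ku} found the limiting distribution of the associated singular values and raised the question of the largest one. That question corresponds to $S=\Sigma=\emptyset$. Here it is only an intermediate step, for which we include a proof (Proposition \ref{prop:radius}).

The point of Theorem A is that each basis carries both a random set of proportional size and an arbitrary set. We know of no earlier result that does this for all $\alpha+\beta<1$, or with the sharp threshold or constant. Estimating the four blocks of the change of basis separately does not suffice: even with their exact norms, this gives nothing when $\alpha=\beta\geq1/4$.

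Several ideas in the proofs are borrowed. Traces of powers of a product of centered projections are used for the largest singular value in \cite{Ku}. The change of regime at $u=\sigma$ is of Baik--Ben Arous--P\'ech\'e type \cite{BBP}, and we locate it by the resolvent method of \cite{BN}, here applied to perturbations of large rank that may depend on the randomness. Theorem B uses Maurey's empirical method \cite{Pi} and a splitting into large and small coordinates in the spirit of \cite{RV2}.

\subsection{Link with compressive sensing}
By \cite{EB}, a signal has at most one representation with fewer than $1/M$ atoms from $\Phi\cup\Psi$. Suppose now that a representation may use all the atoms indexed by $R$ and $\Omega$, together with $k$ others at unknown positions. The difference of two such representations involves extra sets with $|S|+|\Sigma|\leq2k$, so that $u\leq M^2(k+L)^2$. On the event of Theorem A, all these representations are therefore unique as soon as $\Delta(M^2(k+L)^2)>\eps$. When $ML$ and $\eps$ are small, this allows nearly $\sqrt\omega/M$ unknown positions on top of about $(\alpha+\beta)d$ known ones.

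\subsection*{Outline of the paper}
Section \ref{sec:2} attaches a resolvent to the erased sets and shows that, between sparse vectors, it hardly depends on them. Section \ref{sec:3} deduces Theorems A and B and proves their optimality. Section \ref{sec:4} concludes with an open problem.

\section{Random erasures for expansions in two bases}\label{sec:2}

\subsection{Further notations}
The letters $C,c$ denote positive constants that depend only on $\alpha,\beta$. Any further dependence is shown by a subscript. Norms without a subscript are Euclidean or operator norms. Since $M\geq d^{-1/2}$, the hypothesis $M\leq(\log d)^{-\kappa}$ forces $d\geq(\log3)^{2\kappa}$. Under this hypothesis we may thus assume that $d$ is large, by increasing $\kappa$.

Let $P_S$ and $Q_\Sigma$ be the orthogonal projections onto the spans of $\{\Phi_j\}_{j\in S}$ and $\{\Psi_j\}_{j\in\Sigma}$. The number $\lambda(S,\Sigma)=\norm{P_SQ_\Sigma}^2$ increases with $S$ and $\Sigma$.

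\begin{lemma}[\cite{LP,DS}]\label{lem:angle}
We have $\lambda(S,\Sigma)\leq M^2|S||\Sigma|$ and $C(S,\Sigma)^{-2}\geq1-\lambda(S,\Sigma)$. The last inequality is an equality if $S\neq\emptyset$.
\end{lemma}

\begin{proof}
The first bound follows by comparison with the Hilbert--Schmidt norm. Let $a$ be a unit vector, and write $\norm{P_{S^c}a}=\sin\theta_1$, $\norm{Q_{\Sigma^c}a}=\sin\theta_2$ with $\theta_1,\theta_2\in[0,\pi/2]$. If $\theta_1+\theta_2\geq\pi/2$, then $\sin\theta_1+\sin\theta_2\geq1$. Otherwise the angle between $P_Sa$ and $Q_\Sigma a$ lies between $\arccos\sqrt\lambda$ and $\theta_1+\theta_2$. In both cases $\sin\theta_1+\sin\theta_2\geq\sqrt{1-\lambda}$. Equality holds for a unit vector in the range of $P_S$ that maximizes $\norm{Q_\Sigma a}$.
\end{proof}

We identify $\Phi$ with the standard basis and let $U$ be the unitary matrix with columns $\Psi_k$. Let $\Lambda=\Lambda_1\sqcup\Lambda_2$ consist of two copies of $\{0,\ldots,d-1\}$, so that a pair of sets is a subset $S\sqcup\Sigma$ of $\Lambda$. In $\C^\Lambda$, let $(e_i)$ be the standard basis, $\Pi_T$ the coordinate projection onto $T\subset\Lambda$, and
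$$
W=\begin{pmatrix}0&U\\U^*&0\end{pmatrix}.
$$
Then $W=W^*=W^{-1}$ and $|W_{ij}|\leq M$. For $F=S\sqcup\Sigma$, the largest eigenvalue of $\Pi_FW\Pi_F$ is $\lambda(S,\Sigma)^{1/2}$.

Put $\sigma_\alpha=\sqrt{\alpha(1-\alpha)}$ and $\xi_\alpha=\sqrt{(1-\alpha)/\alpha}$, and similarly for $\beta$. Thus $\sigma_\alpha\sigma_\beta=\sigma$ and $\xi_\alpha\xi_\beta=\omega/\sigma>1$. Let $K=\max(\xi_\alpha^{\pm1},\xi_\beta^{\pm1})$. We encode $(R,\Omega)$ by the \emph{configuration} $x=(x_i)_{i\in\Lambda}$ equal to $(\mathbf 1_R-\alpha)/\sigma_\alpha$ on $\Lambda_1$ and to $(\mathbf 1_\Omega-\beta)/\sigma_\beta$ on $\Lambda_2$, and we write $\cR(x)=R\sqcup\Omega$. The $x_i$ are independent, with mean $0$ and variance $1$. Their values are $\xi_\alpha,-1/\xi_\alpha$ on $\Lambda_1$ and $\xi_\beta,-1/\xi_\beta$ on $\Lambda_2$. Write $X=\diag(x)=\diag(X_1,X_2)$, so that
$$
X_1=\frac{P_R-\alpha}{\sigma_\alpha},\qquad Y:=UX_2U^*=\frac{Q_\Omega-\beta}{\sigma_\beta},
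$$
and define
$$
Z=YX_1,\qquad \Gamma(t)=(W-tX)^{-1},\qquad A_k=(WX)^kW.
$$
We have $\Gamma(t)=\sum_{k\geq0}t^kA_k$ whenever the series converges. Block multiplication gives
\begin{equation}\label{eq:blocks}
(WX)^2=\diag(Z,U^*Z^*U),\qquad \det(1-tWX)=\det(1-t^2Z),
\end{equation}
and shows that the upper left block of $A_{2k-1}$ is $B_k:=Z^{k-1}Y=Z^kX_1^{-1}$.

By Jordan's theorem on two projections (see \cite{Ha}), $\C^d$ is an orthogonal sum of lines and planes invariant under $P_R$ and $Q_\Omega$. On each plane, these are rank one projections making an angle $\varphi\in(0,\pi/2)$. We call these subspaces \emph{blocks}. On a plane,
\begin{equation}\label{eq:plane}
\det Z=1,\qquad \sigma\tr Z=\omega+\alpha\beta-\sin^2\varphi .
\end{equation}
Hence each block carries at most one eigenvalue of $Z$ of modulus larger than $1$, and that eigenvalue is real.

\begin{lemma}\label{lem:tstar}
For any configuration, let $t_*$ be the least $t\in(0,1)$ for which $W-tX$ is singular, with $t_*=1$ if there is none. Then
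$$
\min\bigl(1-\lambda(R,\Omega),\Delta(0)\bigr)=\Delta(\sigma/t_*^2).
$$
\end{lemma}

\begin{proof}
On a plane, $1-\norm{P_RQ_\Omega}^2=\sin^2\varphi$. By \eqref{eq:Delta} and \eqref{eq:plane}, this is less than $\Delta(0)$ if and only if $Z$ has an eigenvalue $\mu>1$ there, and it then equals $\Delta(\sigma\mu)$. The same holds on a line: either $P_R=Q_\Omega=1$ and $Z=\omega/\sigma$, or $P_RQ_\Omega=0$ and $Z<1$. It remains to take the minimum over the blocks and to use \eqref{eq:blocks}.
\end{proof}

\subsection{Tools from probability}
Let $x^k$ be the configuration $x$ with $x_k$ switched to its other value, and put $\partial_kf=(f(x)-f(x^k))/(x_k-x^k_k)$. The denominator has modulus at least $2$. Since any $f$ is affine in $x_k$ with slope $\partial_kf$,
\begin{equation}\label{eq:ibp}
\E[x_kf]=\E[\partial_kf].
\end{equation}
We write $[x\neq y]=\{i:x_i\neq y_i\}$ and $\norm{A}_{(s)}=\max_{|T|\leq s}\norm{\Pi_TA\Pi_T}$. Besides Hoeffding's inequality, we use three known results.

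\smallskip
\noindent\emph{The Efron--Stein inequality} \cite[Theorem 3.1]{BLM} implies that, for real $f$,
$$
\operatorname{Var}f\leq\sum_k\E\bigl(f(x)-f(x^k)\bigr)_+^2 .
$$
For complex $f$, let $V=\sum_k|f(x)-f(x^k)|^2$. Then
\begin{equation}\label{eq:ES}
\E|f|^2\leq|\E f|^2+\E V,\qquad \E|f|^4\leq4|\E f|^4+20\,\E V^2 .
\end{equation}
The second bound follows from the first and from $\operatorname{Var}|f|^2\leq4\E[|f|^2V]\leq\frac12\E|f|^4+8\E V^2$.

\smallskip
\noindent\emph{Talagrand's inequality} \cite[Theorem 4.1.1]{Tal}. Let $\cA$ be a set of configurations and $\ell>0$. Let $\cA_\ell$ be the set of $x$ for which there is a probability measure $\nu$ on $\cA$ such that the numbers $\pi_i=\nu\{y:y_i\neq x_i\}$ satisfy $\sum_i\pi_i^2\leq\ell^2$. If $\P(\cA)\geq1/2$, then
\begin{equation}\label{eq:Tal}
\P(\cA_\ell)\geq1-2e^{-\ell^2/4}.
\end{equation}
If $x\in\cA_\ell$ and $v\in\C^\Lambda$, then
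\begin{equation}\label{eq:Tal2}
|v|_\pi^2:=\sum_i\pi_i|v_i|^2=\int\norm{\Pi_{[x\neq y]}v}^2\,d\nu(y)\leq\ell\norm{v}_4^2\leq\ell\norm{v}_\infty\norm{v}.
\end{equation}

\smallskip
\noindent\emph{The Rudelson--Vershynin lemma} (\cite{RV}; see \cite[Lemma 12.36]{FR} for complex vectors). If $v_l\in\C^\Lambda$ for $l\in\Lambda$, if the $\epsilon_l$ are independent uniform signs, and if $1\leq s\leq2d$, then
\begin{equation}\label{eq:RV}
\E\Bigl\|\sum_l\epsilon_lv_lv_l^*\Bigr\|_{(s)}\leq C\sqrt s\,(\log d)^2\max_l\norm{v_l}_\infty\Bigl\|\sum_lv_lv_l^*\Bigr\|^{1/2}.
\end{equation}

\subsection{The resolvent for small $t$}
We first show that $\Gamma(t)$ is about as incoherent as $W$.

\begin{lemma}\label{lem:entries}
There is $t_0=t_0(\alpha,\beta)\in(0,1/K)$ such that, for all complex $t$ with $|t|\leq t_0$, all $i,j\in\Lambda$ and all $p\geq1$,
$$
\norm{\E\Gamma(t)-W}\leq CM,\qquad \bigl(\E|\Gamma_{ij}(t)|^p\bigr)^{1/p}\leq C\sqrt p\,M .
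$$
\end{lemma}

\begin{proof}
Put $h=K|t|$. We choose $t_0$ so that $h$ is below a small absolute constant, at most $1/12$. Then $\norm\Gamma\leq2$. Write $\Gamma^x$ for $\Gamma(t)$ in the configuration $x$. With $D=t\diag(x-y)$, two applications of the resolvent identity give
\begin{equation}\label{eq:res}
\Gamma^x-\Gamma^y=\Gamma^xE\,\Gamma^x,\qquad E=D-D\Gamma^yD .
\end{equation}
The matrix $E$ is supported in $[x\neq y]\times[x\neq y]$, and $\norm E\leq3h$. In particular,
\begin{equation}\label{eq:der}
\partial_k\Gamma=\theta_k\,\Gamma e_ke_k^*\Gamma,\qquad |\theta_k|\leq2h,
\end{equation}
where the scalar $\theta_k$ depends on $x$ and $t$.

\emph{Low moments.} Let $q^2=\max_{i,j}\E|\Gamma_{ij}|^2$, and let $m^4$ be the largest of the numbers $\E\norm{\Gamma e_j}_4^4$ and $\E\norm{\Gamma^*e_j}_4^4$. Thus $q\leq m$. We have $\Gamma=W+tWX\Gamma$. By \eqref{eq:ibp} and \eqref{eq:der}, $\E(X\Gamma v)_k=\E[\theta_k\Gamma_{kk}(\Gamma v)_k]$ for every vector $v$. The Cauchy--Schwarz inequality then gives
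\begin{equation}\label{eq:mean}
\norm{\E\Gamma-W}\leq4h^2q .
\end{equation}
By \eqref{eq:res}, the quantity $V$ attached to $f=\Gamma_{ij}$ satisfies $V_{ij}\leq9h^2\sum_k|\Gamma_{ik}|^2|\Gamma_{kj}|^2$. The matrix $(|\Gamma_{ik}|^2)$ has row and column sums at most $4$, hence norm at most $4$. So $\sum_iV_{ij}^2\leq(36h^2)^2\norm{\Gamma e_j}_4^4$. We sum the second inequality of \eqref{eq:ES} over $i$, use \eqref{eq:mean} and $\norm{We_j}_4\leq\sqrt M$, and do the same for $\Gamma(t)^*=\Gamma(\bar t)$. This yields
$$
m^4\leq4\bigl(\sqrt M+4h^2m\bigr)^4+20(36h^2)^2m^4 .
$$
For small $h$ it follows that $m^2\leq CM$. The first inequality of \eqref{eq:ES} now gives $q\leq M+4h^2q+3hm^2$, so $q\leq CM$. With \eqref{eq:mean}, this proves the first assertion.

\emph{Tails.} Fix $i,j$. By Markov's inequality, for a suitable $C_1$ the set
$$
\cA=\bigl\{y:\ \norm{\Gamma^ye_j}_4^2,\ \norm{(\Gamma^y)^*e_i}_4^2,\ |\Gamma^y_{ij}|\ \leq C_1M\bigr\}
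$$
has probability at least $1/2$. Let $x\in\cA_\ell$, $v=\Gamma^xe_j$ and $w=(\Gamma^x)^*e_i$. The seminorm $|\cdot|_\pi$ is dominated by the Euclidean norm. Hence \eqref{eq:Tal2} and \eqref{eq:res} give, for each $y\in\cA$,
$$
|v|_\pi\leq|\Gamma^ye_j|_\pi+\norm{v-\Gamma^ye_j}\leq(C_1\ell M)^{1/2}+6h\norm{\Pi_{[x\neq y]}v}.
$$
We integrate with respect to $\nu$. The last term contributes at most $\frac12|v|_\pi$, so $|v|_\pi^2\leq4C_1\ell M$. The same bound holds for $w$. By \eqref{eq:res} again,
$$
|\Gamma^x_{ij}|\leq C_1M+3h\norm{\Pi_{[x\neq y]}v}\norm{\Pi_{[x\neq y]}w},
$$
and a second integration gives $|\Gamma^x_{ij}|\leq C_1(1+\ell)M$. By \eqref{eq:Tal}, this fails with probability at most $2e^{-\ell^2/4}$. The moment bound follows.
\end{proof}

\begin{lemma}\label{lem:sparse}
For $k\geq1$ and $1\leq s\leq2d$, we have $\E\norm{A_k}_{(s)}\leq C_kM\sqrt s\,(\log d)^{5/2}$.
\end{lemma}

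\begin{proof}
Cauchy's formula on $|t|=t_0$ and Lemma \ref{lem:entries} give $\norm{\E A_k}\leq C_kM$. For the fluctuation we use a standard decoupling. As $x_l^2$ is affine in $x_l$, we may write $A_k-\E A_k=f_1+\cdots+f_k$, with $f_j$ multilinear and homogeneous of degree $j$. Let $x'$ be an independent copy of $x$, and put $F(x,x')=\sum_lx'_l\,\partial_lA_k(x)$. Exchange $x_l$ and $x'_l$ with probability $\vartheta$, independently for each $l$. The law of $F$ is unchanged, and its conditional expectation given $x$ becomes $\sum_jj\vartheta(1-\vartheta)^{j-1}f_j(x)$. We apply Jensen's inequality for $k$ distinct values of $\vartheta\in(0,1)$ and invert a Vandermonde matrix, to get
$$
\E\norm{A_k-\E A_k}_{(s)}\leq C_k\,\E\norm F_{(s)} .
$$
By \eqref{eq:der}, $F$ is the $k$-th Taylor coefficient of
$$
\sum_lx'_l\,\partial_l\Gamma(t)=\sum_lv_lw_l^*,\qquad v_l=\theta_lx'_l\,\Gamma e_l,\quad w_l=\Gamma^*e_l .
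$$
It is thus enough to estimate this sum for each $t$ with $|t|=t_0$. Given $x$, its terms are independent and centered, so we may insert random signs at the cost of a factor $2$. By polarization, $v_lw_l^*=\frac14\sum_{\zeta^4=1}\zeta(v_l+\zeta w_l)(v_l+\zeta w_l)^*$. The matrix with columns $v_l+\zeta w_l$ has norm at most $C$ and entries at most $C\max_{i,j}|\Gamma_{ij}|$. We conclude by \eqref{eq:RV}, since Lemma \ref{lem:entries} with $p=\log d$ gives $\E\max_{i,j}|\Gamma_{ij}|\leq CM\sqrt{\log d}$.
\end{proof}

\subsection{The resolvent up to $t=1$}
To continue $\Gamma(t)$ beyond $t_0$, we must rule out large eigenvalues of $Z$. The next lemma is deterministic. It says that such eigenvalues cannot cancel each other in the numbers $b_k(i)=(B_k)_{ii}$, $i\in\Lambda_1$, when $k$ is even. Let $\Xi_k=\sum|\mu|^k$, the sum being over the eigenvalues of $Z$ with $|\mu|>1$, counted with multiplicity.

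\begin{lemma}\label{lem:convex}
Assume that $\alpha\leq\beta$. For each configuration and each $i\in\Lambda_1$, there is a positive log-convex sequence $(N_k(i))_{k\geq0}$ such that $N_0(i)\leq C$, $\sum_iN_k(i)\leq d+C\,\Xi_k$, and
$$
|b_k(i)|\leq CkN_k(i)\quad(k\geq1),\qquad N_k(i)\leq C\bigl(k+|b_k(i)|\bigr)\quad(k\geq2\text{ even}).
$$
\end{lemma}

\begin{proof}
On a block with no eigenvalue of modulus larger than $1$, triangularization gives $\norm{B_k}\leq Ck$. Consider a block with such an eigenvalue $\mu$, and let $\psi_\mu$ be a unit eigenvector in it. On this block $(Z-\mu)(Z-\mu^{-1})=0$, so
$$
B_k=\mu^{-k}X_1^{-1}+u_k(\mu)E,\qquad u_k(\mu)=\frac{\mu^k-\mu^{-k}}{\mu-\mu^{-1}},
$$
where $E=(Z-\mu^{-1})X_1^{-1}=Y-\mu^{-1}X_1^{-1}$. The operator $E$ is Hermitian and its range is spanned by $\psi_\mu$. Hence $E=w_\mu\psi_\mu\psi_\mu^*$ with $w_\mu$ real and $|w_\mu|\leq2K$.

We claim that $w_\mu$ has the sign of $\mu$. Let $\phi=X_1\psi_\mu$ and $g=\scal{\phi,\psi_\mu}$. From $E\phi=(\mu-\mu^{-1})\psi_\mu$ we get $w_\mu g=\mu-\mu^{-1}$, so we must show that $g>0$. We have $X_1^2=1+\gamma_\alpha X_1$ and $Y^2=1+\gamma_\beta Y$, where $\gamma_\alpha=\xi_\alpha-1/\xi_\alpha$ and $\gamma_\beta=\xi_\beta-1/\xi_\beta$. Moreover $|\gamma_\beta|\leq\gamma_\alpha$, because $\alpha\leq\beta<1-\alpha$. Since $Y\phi=\mu\psi_\mu$, these identities give
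$$
\norm\phi^2=1+\gamma_\alpha g,\qquad \mu^2=\norm\phi^2+\gamma_\beta\mu g .
$$
If $g\leq0$, then $z=\gamma_\alpha|g|$ lies in $[0,1]$, and $\mu^2\leq1-z+|\mu|z\leq|\mu|$. This contradiction proves the claim.

Summing over the blocks, we obtain
$$
\Bigl|b_k(i)-\sum_\mu(\operatorname{sign}\mu)^k\,u_k(|\mu|)\,|w_\mu|\,|\psi_\mu(i)|^2\Bigr|\leq Ck .
$$
The $\psi_\mu$ are orthonormal, and $K^{-2}|\mu|^k\leq u_k(|\mu|)\leq k|\mu|^k$ for $k\geq1$. So $N_k(i)=1+\sum_\mu|w_\mu||\psi_\mu(i)|^2|\mu|^k$ has all the required properties.
\end{proof}

\begin{proposition}\label{prop:radius}
For every $\rho>1$ there is $\kappa=\kappa(\alpha,\beta,\rho)$ such that, if $M\leq(\log d)^{-\kappa}$, then with probability at least $1-C/d$,
$$
\norm{A_k}\leq C(k+1)\rho^k\qquad\text{for all }k\geq0 .
$$
\end{proposition}

\begin{proof}
The statement is symmetric in the two bases, so we assume that $\alpha\leq\beta$. Let $n$ and $m$ be the least even integers with $\rho^n\geq d^2$ and $\rho^{m/2}\geq n^5$. Thus $n\leq C_\rho\log d$ and $m\leq C_\rho\log n$. Let $\cG$ be the event that $|b_k(i)|\leq n^{-3}$ for all $i$ and all $1\leq k\leq m$. Recall that $b_k(i)$ is an entry of $A_{2k-1}$. Cauchy's formula and Lemma \ref{lem:entries} with $p=n$ give
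$$
\P(\cG^c)\leq dm\bigl(Ct_0^{-2m}n^{7/2}M\bigr)^n\leq K^{-2n}
$$
if $\kappa$ is large, because $t_0^{-2m}n^{7/2}$ is at most a fixed power of $\log d$.

Put $H_i=\rho^n+N_n(i)$. In every configuration, log-convexity between $0$ and $n$ gives
\begin{equation}\label{eq:b1}
|b_k(i)|\leq CnH_i^{k/n},\qquad1\leq k\leq n.
\end{equation}
On $\cG$ we have the better bound
\begin{equation}\label{eq:b2}
|b_k(i)|\leq Cn^{-3}H_i^{k/n},\qquad1\leq k\leq n/2 .
\end{equation}
This is clear for $k\leq m$. If $m<k\leq n/2$, write $k=\vartheta m+(1-\vartheta)n$, where $1/2\leq\vartheta\leq1$. By Lemma \ref{lem:convex}, $N_m(i)\leq Cn\leq Cn\rho^{-m}H_i^{m/n}$. Therefore
$$
N_k(i)\leq N_m(i)^\vartheta H_i^{1-\vartheta}\leq Cn\rho^{-m/2}H_i^{k/n}\leq Cn^{-4}H_i^{k/n},
$$
and \eqref{eq:b2} follows.

Now $\tr Z^n=\sum_ix_ib_n(i)$, so $\E\tr Z^n=\sum_i\E\,\partial_ib_n(i)$ by \eqref{eq:ibp}. Telescoping the product $B_n=YX_1Y\cdots X_1Y$, and displaying the configuration, we find
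$$
\partial_ib_n(i)=\sum_{k=1}^{n-1}b_k(i;x)\,b_{n-k}(i;x^i).
$$
If $x$ and $x^i$ both lie in $\cG$, we apply \eqref{eq:b2} to the factor with the smaller index and \eqref{eq:b1} to the other. This gives
$$
|\partial_ib_n(i)|\leq\frac Cn\bigl(H_i(x)+H_i(x^i)\bigr).
$$
In all cases $|\partial_ib_n(i)|\leq K^{2n}$. The law of $x^i$ has density at most $K^2$ with respect to that of $x$. Finally, $\Xi_n\leq d+\tr Z^n$, since $n$ is even and the eigenvalues counted in $\Xi_n$ are real. Altogether,
$$
\E\,\Xi_n\leq Cd+\frac Cn\sum_i\E H_i\leq Cd\rho^n+\frac Cn\,\E\,\Xi_n .
$$
For large $d$ the last term is absorbed, and $\E\,\Xi_n\leq Cd\rho^n$. Thus the spectral radius of $Z$ exceeds $\rho^2$ with probability at most $Cd\rho^{-n}\leq C/d$. When it does not, triangularization on each block gives $\norm{Z^k}\leq C(k+1)\rho^{2k}$. We conclude by \eqref{eq:blocks}.
\end{proof}

The next statement is what the proofs of both theorems rely on.

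\begin{proposition}\label{prop:core}
Let $0<r<1$ and $\eta>0$. There is $\kappa_0=\kappa_0(\alpha,\beta,r,\eta)$ with the following property. If $M\leq(\log d)^{-\kappa_0}$ and $s=M^{-2}(\log d)^{-\kappa_0}$, then with probability at least $1-\eta$, for all $t\in[0,r]$, the matrix $W-tX$ is invertible and
$$
\norm{\Gamma(t)}\leq C_r,\qquad\norm{\Gamma(t)-W}_{(s)}\leq\eta .
$$
The constant $C_r$ does not depend on $\eta$.
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:radius} with $\rho=r^{-1/2}$. On the resulting event, $\sum_kr^k\norm{A_k}\leq C_r$, and $\sum_{k>k_0}r^k\norm{A_k}\leq\eta/2$ for some $k_0=k_0(\alpha,\beta,r,\eta)$. Since $1\leq s\leq d$, Lemma \ref{lem:sparse} gives
$$
\E\sum_{k=1}^{k_0}\norm{A_k}_{(s)}\leq C_{r,\eta}(\log d)^{(5-\kappa_0)/2}.
$$
As $A_0=W$, Markov's inequality finishes the proof when $\kappa_0$ is large.
\end{proof}

\section{The Uncertainty Principle with erased coefficients}\label{sec:3}

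\subsection{The transfer lemma}
We now show that the erasures act on all moderately small pairs through the single function $\Delta$.

\begin{lemma}\label{lem:transfer}
For $\eps>0$ there is $\kappa_0=\kappa_0(\alpha,\beta,\eps)$ such that, if $M\leq(\log d)^{-\kappa_0}$, the following holds with probability at least $1-\eps$. For all $S,\Sigma$ with $|S\setminus R|+|\Sigma\setminus\Omega|\leq M^{-2}(\log d)^{-\kappa_0}$,
$$
\Bigl|\min\bigl(1-\lambda(S\cup R,\Sigma\cup\Omega),\Delta(0)\bigr)-\Delta\bigl(\lambda(S\setminus R,\Sigma\setminus\Omega)\bigr)\Bigr|\leq\eps .
$$
\end{lemma}

\begin{proof}
We work on the event of Proposition \ref{prop:core}, with $r$ and $\eta\leq\eps$ to be chosen. The diagonal matrix attached to $(S\cup R,\Sigma\cup\Omega)$ is $X+D$, where
$$
D=\diag\bigl(\sigma_\alpha^{-1}\mathbf 1_{S\setminus R},\ \sigma_\beta^{-1}\mathbf 1_{\Sigma\setminus\Omega}\bigr),\qquad0\leq D\leq2K .
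$$
Let $t_*$ be the number that Lemma \ref{lem:tstar} associates with $X+D$. For $0\leq t\leq r$, the matrix $W-t(X+D)$ is singular if and only if $1$ is an eigenvalue of the Hermitian matrix $tD^{1/2}\Gamma(t)D^{1/2}$.

Let $g(t)$ be the largest eigenvalue of $D^{1/2}\Gamma(t)D^{1/2}$. Since $D$ has at most $s$ non-zero entries and $\Gamma(0)=W$,
$$
|g(t)-g(0)|\leq2K\eta,\qquad g(0)=\bigl(\lambda(S\setminus R,\Sigma\setminus\Omega)/\sigma\bigr)^{1/2}\leq\sigma^{-1/2}.
$$
If $t_*\leq r$, then $t_*g(t_*)\geq1$. On the other hand, $tg(t)<1$ for $t<\min(t_*,r)$, by continuity. These two facts give
$$
\Bigl|\frac1{t_*}-\max\bigl(1,g(0)\bigr)\Bigr|\leq2K\eta+\frac1r-1 .
$$
Now $\Delta\bigl(\sigma\max(1,g(0))^2\bigr)=\Delta\bigl(\lambda(S\setminus R,\Sigma\setminus\Omega)\bigr)$ and $\Delta$ is Lipschitz. The result follows from Lemma \ref{lem:tstar} once $\eta$ and $1-r$ are small enough.
\end{proof}

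\subsection{The uniform inequality}

\begin{proof}[Proof of Theorem A]
Let $\kappa_0$ and the event $\cA$ be given by Lemma \ref{lem:transfer} for $\eps/2$. Choose $\kappa$ so that $(\log3)^{\kappa-\kappa_0}\geq2$. We may assume that $ML<1$, since otherwise no pair satisfies $\Delta(u)>\eps$. The lemma then applies, and $\P(\cA)\geq1/2$. Put $\eta=\eps/8$ and $\ell=\eta^2\sqrt L$. By \eqref{eq:Tal}, the event $\cA_\ell$ has the probability stated in the theorem.

Let $x\in\cA_\ell$, and let $S,\Sigma$ satisfy $\Delta(u)>\eps$. Then $u<1$, so $|S\setminus R|+L$ and $|\Sigma\setminus\Omega|+L$ are both less than $M^{-2}/L$. Write $\lambda=\lambda(S\cup R,\Sigma\cup\Omega)$. By Lemma \ref{lem:angle}, it suffices to prove that $\lambda\leq1-\Delta(u)+\eps$. We may assume that $\lambda>0$.

Choose a unit vector $\psi$, supported in $F=(S\sqcup\Sigma)\cup\cR(x)$, with $\scal{W\psi,\psi}=\sqrt\lambda$. The set $T=\{i:|\psi_i|^2>1/L\}$ has at most $L$ elements. By \eqref{eq:Tal2} applied to $\Pi_{T^c}\psi$, there is $y\in\cA$ with
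$$
\norm{\Pi_{[x\neq y]\setminus T}\psi}^2\leq\ell L^{-1/2}=\eta^2 .
$$
Let $F'=S'\sqcup\Sigma'$ be obtained from $F$ by removing $[x\neq y]\setminus T$. Then $\norm{\psi-\Pi_{F'}\psi}\leq\eta$. Hence $\sqrt\lambda\leq\lambda(S',\Sigma')^{1/2}+2\eta$, and so $\lambda\leq\lambda(S',\Sigma')+4\eta$.

Outside $T$, the configurations $x$ and $y$ agree on $F'$. Therefore
$$
F'\setminus\cR(y)\subset\bigl((S\setminus R)\sqcup(\Sigma\setminus\Omega)\bigr)\cup T .
$$
This set has at most $2M^{-2}/L\leq M^{-2}(\log d)^{-\kappa_0}$ elements. By Lemma \ref{lem:angle}, the value of $\lambda(\cdot,\cdot)$ on it is at most $u$. Since $y\in\cA$, we obtain $\lambda(S',\Sigma')\leq1-\Delta(u)+\eps/2$, which completes the proof.
\end{proof}

\subsection{The probability of failure for a fixed pair}
We begin with a single vector.

\begin{lemma}\label{lem:single}
For $0<\gamma<1/4$ there is $\eta_0=\eta_0(\alpha,\beta,\gamma)>0$ with the following property. For all $S,\Sigma$ and every unit vector $a$, there are $p,q\geq0$ such that $M^2(|S|+p)(|\Sigma|+q)\geq1-4\gamma^2$ and
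$$
\P\Bigl[\norm a_{\ell^2(\Phi,S^c\setminus R)}^2+\norm a_{\ell^2(\Psi,\Sigma^c\setminus\Omega)}^2\leq\eta_0\Bigr]\leq(\alpha^p\beta^q)^{1-\gamma}.
$$
\end{lemma}

\begin{proof}
Let $w_1\geq w_2\geq\cdots$ be the numbers $|\scal{a,\Phi_j}|^2$, $j\notin S$. Let $p\geq0$ be the least integer with $\sum_{j>p}w_j\leq\gamma^2$, and define $q$ in the same way from $\Psi$ and $\Sigma$. Add the $p$ and $q$ corresponding indices to $S$ and $\Sigma$. Lemma \ref{lem:angle} for the enlarged pair gives the first assertion. By independence and symmetry, it remains to show that $\norm a^2_{\ell^2(\Phi,S^c\setminus R)}\leq\eta_0$ has probability at most $\alpha^{(1-\gamma)p}$ when $p\geq1$.

The function $G(z)=-\log(\alpha+(1-\alpha)e^{-z})$ is concave and increases from $0$ to $\log(1/\alpha)$ on $[0,\infty)$. Choose $z_0$ with $G(z_0)=(1-\gamma/2)\log(1/\alpha)$, and put $b=pz_0/\gamma^2$. We claim that $\sum_jG(bw_j)\geq pG(z_0)$. If $bw_p\geq z_0$, the first $p$ terms suffice. Otherwise, concavity and the minimality of $p$ give
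$$
\sum_{j\geq p}G(bw_j)\geq\frac{G(z_0)}{z_0}\,b\sum_{j\geq p}w_j\geq pG(z_0).
$$
By the exponential Markov inequality, the probability is at most $\exp(b\eta_0-pG(z_0))$. This is at most $\alpha^{(1-\gamma)p}$ if $\eta_0\leq\gamma^3\log(1/\alpha)/(2z_0)$.
\end{proof}

To deduce Theorem B, we show that a failure is almost always detected by one of $\exp(O(\log^2d))$ vectors fixed in advance.

\begin{proof}[Proof of Theorem B]
\emph{Step 1: scales.} Write $I=I(S,\Sigma)$ and $F=S\sqcup\Sigma$. By symmetry, assume that $|S|\leq|\Sigma|$. Put $n'=\max(|\Sigma|,1/M)$ and $n=M^{-2}/n'$. Then $|S|\leq n$, $|\Sigma|\leq n'$, and $(\log d)^\kappa\leq n\leq n'$.

The choice $p=n-|S|$, $q=n'-|\Sigma|$ is admissible in the definition of $I$, and has $p,q\leq n$. Conversely, every admissible $(p,q)$ satisfies $1\leq1-\delta+(p+q)/n+pq/n^2$, so $p+q\geq\delta n/2$. Thus
\begin{equation}\label{eq:I}
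c\,\delta n\leq I\leq C_2n,\qquad C_2=\log\frac1{\alpha\beta}.
\end{equation}
Let $n_i=n$ on $\Lambda_1$ and $n_i=n'$ on $\Lambda_2$. For a set $T$ and a vector $v$, put $|T|_*=\sum_{i\in T}1/n_i$ and $\norm v_*=\max_i\sqrt{n_i}\,|v_i|$. Then
\begin{equation}\label{eq:star}
\norm{\Pi_Tv}\leq|T|_*^{1/2}\norm v_*,\qquad|T|\leq|T|_*M^{-2}/n .
\end{equation}
Let $\eta\in(0,1/4)$ be a small number, to be fixed in Step 4, and set
$$
\theta=\frac{\eta^4}{8C_2},\qquad B=2+\frac1\theta,\qquad\zeta=\frac\eta{\sqrt B}.
$$
The exponent $\kappa$ is chosen last. Below, $O(\eta)$ denotes a vector of norm at most $C\eta$, with $C$ depending only on $\alpha,\beta$.

\smallskip
\emph{Step 2: a small net.} There is a set $\cN\subset\C^\Lambda$ with $\log|\cN|\leq C_\eta(\log d)^2$ and the following property: if $\norm v\leq2K^2$ and $|\operatorname{supp}v|_*\leq B$, then
\begin{equation}\label{eq:net}
\norm{Wv-g}_*\leq\eta\zeta\quad\text{for some }g\in\cN .
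\end{equation}
Indeed, $\norm{\sqrt{n_i}\,We_i}_*\leq\sqrt{nn'}M=1$ and $\sum_i|v_i|/\sqrt{n_i}\leq2K^2\sqrt B$. So $Wv$ is a convex combination of the $8d$ vectors $4K^2\sqrt B\,\epsilon\sqrt{n_i}\,We_i$, where $\epsilon^4=1$ and $i\in\Lambda$. Draw $\lceil C_\eta\log d\rceil$ independent samples from this combination. By Hoeffding's inequality in each coordinate, their average satisfies \eqref{eq:net} with positive probability. We let $\cN$ be the set of all averages of that many of the $8d$ vectors.

For $g\in\cN$, put $T_g=\{i:\sqrt{n_i}\,|g_i|>\zeta\}$ and $\phi_g=\Pi_{T_g}g$. Let $t=(\xi_\alpha\xi_\beta)^{-1/2}<1$. Let $\cA$ be the set of configurations that satisfy the conclusion of Proposition \ref{prop:core} for $r=t$ and $\eta$, and also
\begin{equation}\label{eq:flat}
\norm{WX\phi_g}_\infty\leq n^{1/4}M\norm{\phi_g}\qquad\text{for all }g\in\cN .
\end{equation}
By Hoeffding's inequality, \eqref{eq:flat} fails with probability at most $8d|\cN|e^{-c\sqrt n}$. Hence $\P(\cA)\geq1/2$ if $\kappa$ is large. With $\ell=\sqrt{8I}$, \eqref{eq:Tal} gives $\P(\cA_\ell)\geq1-2e^{-2I}$.

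\smallskip
\emph{Step 3: reduction to the net.} The unit vectors fixed by $W$ are exactly the vectors $2^{-1/2}(a,U^*a)$ with $\norm a=1$. Their coordinates are, up to the factor $2^{-1/2}$, the coefficients of $a$ in the two bases. Suppose that $x\in\cA_\ell$ and $C(S\cup R,\Sigma\cup\Omega)>1/\eta$. Then there is a unit vector $\psi=W\psi$ whose norm outside $F\cup\cR(x)$ is at most $\eta$.

Let $T=F\cup\{i:n_i|\psi_i|^2>\theta\}$, so that $|T|_*\leq B$. Since $\ell\sqrt{\theta/n}\leq\eta^2$, \eqref{eq:Tal2} provides $y\in\cA$ with $\norm{\Pi_{[x\neq y]\setminus T}\psi}\leq\eta$. So $\psi$ has norm at most $2\eta$ outside $T\cup\cR(y)$. For the rest of this step, $X$ and $\Gamma=\Gamma(t)$ refer to $y$.

Let $J$ be the diagonal matrix equal to $\sqrt{\xi_\alpha}$ on $\Lambda_1$ and to $\sqrt{\xi_\beta}$ on $\Lambda_2$. Then $tJWJ=W$. The diagonal matrix $D=t(J^2-X)$ vanishes on $\cR(y)$. Put $z=J^{-1}\psi$ and $v=\Pi_TDz$, so that $\norm v\leq2K^2$. From $W\psi=\psi$ we get $Wz=tJ^2z$, that is, $(W-tX)z=Dz$. Consequently
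\begin{equation}\label{eq:z}
Dz=v+O(\eta),\qquad z=\Gamma v+O(\eta).
\end{equation}
In particular $\norm v\geq c$ if $\eta$ is small.

Choose $g$ as in \eqref{eq:net}. The number $\sqrt{n_i}\,|(Wv)_i|$ is at least $\zeta/2$ on $T_g$ and at most $2\zeta$ elsewhere. Hence $|T_g|_*\leq C\zeta^{-2}$, and \eqref{eq:star} gives
\begin{equation}\label{eq:Wv}
\Pi_{T_g}Wv=\phi_g+O(\eta),\qquad\Pi_{T\setminus T_g}Wv=O(\eta).
\end{equation}
Moreover $|T\cup T_g|\leq C_\eta M^{-2}/n$. For large $\kappa$, this is less than the number $s$ of Proposition \ref{prop:core}. Therefore $\Pi_{T\cup T_g}(\Gamma-W)v=O(\eta)$, and \eqref{eq:z}, \eqref{eq:Wv} yield
\begin{equation}\label{eq:z2}
\Pi_{T_g}z=\phi_g+O(\eta),\qquad\Pi_{T\setminus T_g}z=O(\eta).
\end{equation}
Now $\Pi_{T_g}Dz-v=\Pi_{T_g\setminus T}Dz-D\Pi_{T\setminus T_g}z=O(\eta)$, by \eqref{eq:z} and \eqref{eq:z2}. Thus $v=D\phi_g+O(\eta)$, and $c\leq\norm{\phi_g}\leq C$. Inserting this in \eqref{eq:Wv}, we get
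$$
\phi_g=t\,\Pi_{T_g}WJ^2\phi_g-t\,\Pi_{T_g}WX\phi_g+O(\eta).
$$
By \eqref{eq:flat} and \eqref{eq:star}, the term containing $X$ has norm at most $C_\eta n^{-1/4}$, which is at most $\eta$ for large $\kappa$. So $\chi_g=J\phi_g$ satisfies $\chi_g=\Pi_{T_g}W\chi_g+O(\eta)$. We take the scalar product with $\chi_g$, which is supported in $T_g$, and use that $W$ is unitary. This gives $\norm{W\chi_g-\chi_g}^2\leq C\eta$. Also, $\chi_g=\Pi_{T_g}\psi+O(\eta)$ by \eqref{eq:z2}.

The vector $\chi_g+W\chi_g$ is therefore fixed by $W$, has norm at least $c$, and has norm at most $C\sqrt\eta$ outside $F\cup\cR(x)$. After normalization it corresponds to a unit vector $a_g\in\C^d$ that \emph{depends only on $g$} and satisfies
\begin{equation}\label{eq:ag}
\norm{a_g}_{\ell^2(\Phi,S^c\setminus R)}^2+\norm{a_g}_{\ell^2(\Psi,\Sigma^c\setminus\Omega)}^2\leq C_3\eta,
\end{equation}
where $C_3$ depends only on $\alpha,\beta$.

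\smallskip
\emph{Step 4: conclusion.} Let $(p,q)$ be as in Lemma \ref{lem:single}. We claim that
$$
p\log\frac1\alpha+q\log\frac1\beta\geq I-C\gamma^2n .
$$
If the left side is less than $I$, then $|S|+p\leq Cn$ by \eqref{eq:I}. Increasing $p$ by $C\gamma^2n$ then makes $(p,q)$ admissible, and the claim follows. By \eqref{eq:I}, we may thus choose $\gamma=\gamma(\alpha,\beta,\delta)$ so that the bound of Lemma \ref{lem:single} is always at most $e^{-(1-\delta/2)I}$. We then fix $\eta\leq\eta_0/C_3$, small enough for Step 3, and put $C_0=1/\eta$. A union bound over the events \eqref{eq:ag} gives
$$
\P\bigl[C(S\cup R,\Sigma\cup\Omega)>C_0\bigr]\leq2e^{-2I}+\exp\bigl(C_\eta(\log d)^2-(1-\delta/2)I\bigr).
$$
Since $I\geq c\,\delta(\log d)^\kappa$, this is at most $e^{-(1-\delta)I}$ for large $\kappa$.
\end{proof}

\subsection{Optimality}
Let $d=m_1m_2\to\infty$, with integers $m_1,m_2$ such that $m_1\log(1/\alpha)\sim m_2\log(1/\beta)$. Let $\Phi$ be the standard basis and $\Psi$ the Fourier basis, so that $M=d^{-1/2}$. Let $H_1$ and $H_2$ be the subgroups of $\mathbb Z/d\mathbb Z$ of orders $m_1$ and $m_2$. All entries of $U$ on $H_1\times H_2$ equal $M$. Hence
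\begin{equation}\label{eq:comb}
\lambda(S,\Sigma)=M^2|S||\Sigma|\qquad\text{for }S\subset H_1,\ \Sigma\subset H_2 .
\end{equation}
In particular $C(H_1,H_2)=+\infty$. For such sets, $L=(\log d)^\kappa$ contributes only $o(1)$ to the parameter $u$ of Theorem A.

\begin{proposition}\label{prop:opt}
For these bases, the following statements hold.

\noindent{\rm(i)} For each $u\in[0,\omega]$ there are sets $S\subset H_1\setminus R$ and $\Sigma\subset H_2\setminus\Omega$ such that, in probability,
$$
M^2|S||\Sigma|\to u,\qquad C(S\cup R,\Sigma\cup\Omega)^{-2}\to\Delta(u).
$$
For $u=\omega$, they can be chosen so that $C(S\cup R,\Sigma\cup\Omega)=+\infty$.

\noindent{\rm(ii)} Let $\delta>0$ be fixed, and let $S\subset H_1$, $\Sigma\subset H_2$ be deterministic sets with $M^2|S||\Sigma|\leq1-\delta$. Then
$$
\P\bigl[C(S\cup R,\Sigma\cup\Omega)=+\infty\bigr]\geq e^{-(1+o(1))I(S,\Sigma)} .
$$
\end{proposition}

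\begin{proof}
(i) Take $S=H_1\setminus R$, and let $\Sigma$ consist of $\lfloor|H_2\setminus\Omega|\,u/\omega\rfloor$ elements of $H_2\setminus\Omega$. The first limit is the law of large numbers. For $u=\omega$, the enlarged pair contains $(H_1,H_2)$. Lemma \ref{lem:transfer} and \eqref{eq:comb} show that
$$
\min\bigl(1-\lambda(S\cup R,\Sigma\cup\Omega),\Delta(0)\bigr)\to\Delta(u).
$$
If $u>\sigma$, then $\Delta(u)<\Delta(0)$, and we conclude by the equality case of Lemma \ref{lem:angle}. If $u\leq\sigma$, we also need $\lambda(R,\Omega)\geq1-\Delta(0)-o(1)$ in probability. This follows from Farrell's theorem (\cite{Fa}, see also \cite[Theorem 1.9]{Ku}): the empirical eigenvalue distribution of $P_RQ_\Omega P_R$ converges in probability to a law whose support contains the interval with endpoints $\alpha+\beta-2\alpha\beta\pm2\sigma$. The right endpoint is $1-\Delta(0)$.

(ii) The pair $(S\cup R,\Sigma\cup\Omega)$ contains $(H_1,H_2)$ with probability $\alpha^{m_1-|S|}\beta^{m_2-|\Sigma|}$. By the inequality of arithmetic and geometric means,
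\begin{align*}
I(S,\Sigma)&\geq2\Bigl(d\log\frac1\alpha\log\frac1\beta\Bigr)^{1/2}-|S|\log\frac1\alpha-|\Sigma|\log\frac1\beta\\
&=(m_1-|S|)\log\frac1\alpha+(m_2-|\Sigma|)\log\frac1\beta-o(\sqrt d).
\end{align*}
Finally $I(S,\Sigma)\geq c\,\delta\sqrt d$ by \eqref{eq:I}, since $|S|,|\Sigma|\leq C\sqrt d$.
\end{proof}

\begin{remark}\label{rem:log}
A logarithmic condition on $M$ cannot be avoided, for the same reason as in \cite[Example 2.2]{BT}. Let $U$ be the direct sum of $\lceil m(\alpha\beta)^{-m}\rceil$ Fourier matrices of size $m^2$. Then $M=1/m$ is of order $1/\log d$. With probability at least $1-e^{-m}$, some summand has its subgroup of order $m$ entirely erased in both bases, and then $C(R,\Omega)=+\infty$.
\end{remark}

\section{Conclusion and future directions}\label{sec:4}

For bases whose coherence is below a suitable negative power of $\log d$, the inequality of \cite{GJ} withstands random erasures at all fixed rates with $\alpha+\beta<1$. Up to the correction $L$, a pair fixed in advance keeps the threshold $1$ for $M^2|S||\Sigma|$, while for a pair chosen after the erasures the threshold becomes $(1-\alpha)(1-\beta)$. In both cases the constant is governed by $\Delta$.

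The size of $L$ is the one feature of Theorem A that we have not tried to optimize. Remark \ref{rem:log} shows that $L$ must be at least of order $\log d$, whereas the exponent $\kappa$ given by our proof grows as $\eps\to0$.

\begin{problem}
What is the smallest order of magnitude of $L$ for which Theorem A holds? In particular, can one take $L=C(\alpha,\beta,\eps)(\log d)^\kappa$ with an absolute exponent $\kappa$?
\end{problem}

\end{document}
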